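# Sharp Interior Regularity for the Brézis–Stampacchia Inequality when the Obstacles Touch

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

Let $\Omega$ be a bounded open set of $\mathbf R^n$, $n\ge2$, let $\alpha,\beta\in C^\infty(\bar\Omega)$, and let $f\in L^q(\Omega)$ with $q>n$. Brézis and Stampacchia [6] studied the problem

$$u\in\mathcal K=\{v\in H^2_0(\Omega):\alpha\le\Delta v\le\beta\},\qquad \int_\Omega\Delta u\,\Delta(v-u)\ge\int_\Omega f(v-u)\quad\forall v\in\mathcal K. \tag{1.1}$$

They proved that $\Delta u$ is locally Lipschitz, so that $u\in W^{3,p}_{\rm loc}(\Omega)$ for all $p<\infty$. Torelli [11] extended this to strongly elliptic operators of any order. Both papers assume

$$\alpha<0<\beta\quad\text{in }\bar\Omega. \tag{1.2}$$

In [11] this hypothesis supplies an interior point of the constraint set in $L^\infty$, and hence a Lagrange multiplier. Torelli observes that such a requirement is restrictive, and shows by a finite dimensional example that his abstract multiplier lemma needs it (Remarks 2.1 and 2.3 of [11]).

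It remains to ask whether the *regularity* needs it. Contact between smooth obstacles does not affect the $W^{2,p}$ regularity of the second order two-obstacle problem. It is also harmless in (1.1) if $H^2_0$ is replaced by $H^2\cap H^1_0$ on a smooth domain. Moreover, with finitely many linear side conditions, strict inequalities almost everywhere suffice for the existence of multipliers (see Borwein and Lewis [5]). Clamping, however, imposes infinitely many conditions on $\Delta v$.

We assume only $\alpha\le0\le\beta$, and put

$$\rho=\min(-\alpha,\beta),\qquad \ell(t)=\log\log(e^e+t).$$

We prove the following.

* If $\ell(1/\rho)^\gamma\in L^1_{\rm loc}(\Omega)$ for some $\gamma>n-1$, then $\Delta u$ is still locally Lipschitz. The corresponding result holds for operators of any order with analytic coefficients (Theorem 3.1).
* The exponent $n-1$ is sharp. In every smooth bounded domain there are smooth data with $\alpha=-\beta$, with $\beta>0$ off a straight line and $\ell(1/\beta)^{n-1}\in L^1(\Omega)$, for which the solution of (1.1) is **not even in $H^3_{\rm loc}(\Omega)$** (Theorem 5.1).
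* No further integrability can be lost. For all smooth $\alpha\le0\le\beta$, the solution of (1.1) belongs to $W^{3,p}_{\rm loc}(\Omega)$ for every $p<2$ (Theorem 3.2).

The last two results concern the Laplacian only. We are not aware of earlier regularity results for (1.1) with touching obstacles.

The iterated logarithm comes from Levinson's theorem on normal families. Our Lemma 2.2 follows the argument of Domar [7], as adapted to elliptic equations by Logunov and Papazov [10], and we claim no novelty for it. Beurling [4] showed that Levinson's condition is sharp. An unbounded family of harmonic functions does not, however, give an irregular solution of (1.1), since the constraint truncates the multiplier to a very small interval.

The main work is therefore in Section 5, where the obstacle is obtained from an optimal design problem. Its optimality condition makes the obstacle large enough, relative to the multiplier, to force a large $H^3$ norm. Section 4 contains two boundary lemmas needed to assemble the example.

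## 2. – Preliminaries.

The letters $c,C$ denote positive constants which may change from line to line. If $B$ is a ball, $tB$ is the concentric ball with $t$ times the radius.

Let $\Lambda$ be a strongly elliptic operator of order $2m$ with real $C^\infty(\bar\Omega)$ coefficients, and let $\Lambda^*$ be its formal adjoint. Let $E$ be a linear space such that

$$H^{2m}_0(\Omega)\subset E\subset H^{2m}(\Omega),\qquad \Lambda(E)\text{ is closed in }L^2(\Omega). \tag{2.1}$$

We assume

$$\alpha,\beta\in C^\infty(\bar\Omega),\quad\alpha\le0\le\beta,\qquad F\in L^2(\Omega),\quad\Lambda^*F\in L^q(\Omega),\quad q>\max\Big(1,\frac n{2m-1}\Big). \tag{2.2}$$

By elliptic regularity, $F\in C^1(\Omega)$. Consider the problem

$$u\in\mathcal K=\{v\in E:\alpha\le\Lambda v\le\beta\},\qquad\int_\Omega(\Lambda u-F)\,\Lambda(v-u)\ge0\quad\forall v\in\mathcal K. \tag{2.3}$$

This is the Hilbert space case of the problem in Theorem 4.1 of [11], without (1.2). Problem (1.1) corresponds to $\Lambda=\Delta$ and $E=H_0^2(\Omega)$, with $F$ the Newtonian potential of $f$. Write $T(t)=\max(\alpha,\min(t,\beta))$.

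**LEMMA 2.1.** *Assume (2.1) and (2.2), and let $u$ solve (2.3). There are solutions $z_j$ of $\Lambda^*z_j=0$ in $\Omega$ such that*

$$T(F+z_j)\to\Lambda u\ \text{ in }L^2(\Omega),\qquad\sup_j\int_\Omega\big(\beta z_j^++|\alpha|z_j^-\big)<\infty. \tag{2.4}$$

PROOF. The set $\mathcal C=\{V\in L^2:\alpha\le V\le\beta\}$ is convex and weakly compact, and $U=\Lambda u$ maximizes $\int(FV-V^2/2)$ on $\mathcal C\cap\Lambda(E)$. Put $P(x,t)=\max\{st-s^2/2:\alpha(x)\le s\le\beta(x)\}$. By the minimax theorem,

$$\inf_{z\perp\Lambda(E)}\int P(x,F+z)=\max_{V\in\mathcal C}\ \inf_{z\perp\Lambda(E)}\int\Big[(F+z)V-\frac{V^2}2\Big]=\int\Big(FU-\frac{U^2}2\Big).$$

Let $z_j$ be a minimizing sequence. Then $\Lambda^*z_j=0$ and $\int z_jU=0$. The two assertions follow from the inequalities

$$P(x,t)-\Big(tU-\frac{U^2}2\Big)\ge\frac12\,(T(t)-U)^2,\qquad P(x,t)\ge\beta t^++|\alpha|t^--C.\qquad\square$$

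We shall use the following known inequality. Suppose that $\Lambda$ has analytic coefficients in $\Omega$, and let $\Omega'\Subset\Omega$. There are $C$ and $\theta\in(0,1)$ such that

$$\sup_B|z|\le C\Big(\sup_S|z|\Big)^\theta\Big(\sup_{4B}|z|\Big)^{1-\theta} \tag{2.5}$$

whenever $4B\subset\Omega'$, $\Lambda^*z=0$ in $4B$, and $S\subset B$ is measurable with $|S|\ge|B|/2$. This combines the interior analyticity estimates with a theorem of Vessella [12]; see [2, Theorem 4] and [10, §5.2]. For the Laplacian, $C$ and $\theta$ depend only on $n$.

**LEMMA 2.2.** *Let $\Lambda$ have analytic coefficients in $\Omega$, and let $\gamma>n-1$. A family of solutions of $\Lambda^*z=0$ for which $\ell(|z|)^\gamma$ is bounded in $L^1_{\rm loc}(\Omega)$ is locally uniformly bounded.*

PROOF. Fix $\Omega'\Subset\Omega$, and put $v=\log|z|$ and $A=(1-\theta/2)/(1-\theta)>1$. Suppose that $v(x)=t$ and that $v\le At$ on $B(x,4R)\subset\Omega'$. If $v\le t/4$ on half of $B(x,R)$, then (2.5) gives $t\le\log C+(1-\theta/4)t$. For large $t$ this is false, and consequently

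$$|\Omega'\cap\{t/4<v\le At\}|\ge cR^n. \tag{2.6}$$

Now let $x_0$ belong to a fixed compact subset of $\Omega'$, and suppose that $t=v(x_0)$ is large. The sets $\Omega'\cap\{A^kt/4<v\le A^{k+1}t\}$, $k\ge0$, have bounded overlap. Their measures $\mu_k$ therefore satisfy $\sum_k(k+\log t)^\gamma\mu_k\le C$. By Hölder's inequality,

$$\sum_k\mu_k^{1/n}\le C\Big(\sum_k(k+\log t)^{-\gamma/(n-1)}\Big)^{(n-1)/n},$$

and the right side tends to zero as $t\to\infty$.

Given $x_k$ with $v(x_k)=A^kt$, continuity and (2.6) provide a point $x_{k+1}\in B(x_k,C\mu_k^{1/n})$ with $v(x_{k+1})=A^{k+1}t$, as long as this ball lies in $\Omega'$. If $t$ exceeds a constant independent of $z$, all these balls remain in a compact subset of $\Omega'$. Then $z$ is unbounded on that subset, which is impossible. $\square$

## 3. – Two regularity results.

**THEOREM 3.1.** *Assume (2.1) and (2.2). Suppose that $\Lambda$ has analytic coefficients in $\Omega$ and that $\ell(1/\rho)^\gamma\in L^1_{\rm loc}(\Omega)$ for some $\gamma>n-1$. If $u$ solves (2.3), then $\Lambda u=T(F+z)$ for a solution $z$ of $\Lambda^*z=0$. In particular, $\Lambda u\in W^{1,\infty}_{\rm loc}(\Omega)$ and $u\in W^{2m+1,p}_{\rm loc}(\Omega)$ for every $p<\infty$.*

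PROOF. Since $\ell\ge1$ and $\ell(st)\le\ell(s)+\ell(t)$, the functions of Lemma 2.1 satisfy

$$\ell(|z_j|)^\gamma\le C\big(\ell(1/\rho)^\gamma+\rho|z_j|\big).$$

By (2.4), Lemma 2.2 and interior estimates, a subsequence converges locally uniformly to a solution $z$. Thus $\Lambda u=T(F+z)$, which is locally Lipschitz. The last assertion follows from [1]. $\square$

**THEOREM 3.2.** *Assume (2.1) and (2.2), with $\Lambda=\Delta$. Every solution of (2.3) belongs to $W^{3,p}_{\rm loc}(\Omega)$ for all $p<2$.*

PROOF. We may take $3/2<p<2$. Fix a compact set $Q\subset\Omega'\Subset\Omega$. Let $z$ be one of the functions of Lemma 2.1, and put $h=F+z$ and $V=T(h)$. It suffices to bound $\int_Q|\nabla V|^p$ independently of $z$.

*a)* Let $B$ be a ball of radius $R$ with $4B\subset\Omega'$. Suppose that $|\alpha|,\beta\le A$ and $|z|\le S$ on $4B$. We claim that

$$\int_B|\nabla V|^p\le CR^n+CR^{n-p}AS^{p-1}. \tag{3.1}$$

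Let $h_A$ be the truncation of $h$ to $[-A,A]$. Then $|\nabla V|\le C+|\nabla h_A|$ a.e. on $B$.

The function $g=\partial_iz$ is harmonic, and $|g|\le CS/R$ on $3B$. Since $p>3/2$,

$$\Delta(g^2+\varepsilon)^{p-1}\ge c\,(g^2+\varepsilon)^{p-2}|\nabla g|^2.$$

Integrate against a cutoff and let $\varepsilon\to0$. It follows that $w=|g|^{p-2}g$ belongs to $H^1(2B)$ and, by the Cauchy–Schwarz inequality, that

$$\int_{2B}\big(|\nabla w|+|w|/R\big)\le CR^{n-p}S^{p-1}.$$

For a standard cutoff $\psi$ between $B$ and $2B$ we obtain

$$\int\psi w\,\partial_ih_A=-\int h_A\,\partial_i(\psi w)\le CR^{n-p}AS^{p-1}.$$

Since $\nabla F$ is bounded on $\Omega'$, we have $w\,\partial_ih_A\ge c|\partial_ih_A|^p-C$ a.e. This proves (3.1).

*b)* We choose the balls in the manner of Fefferman and Phong [8]. Fix an integer $k$ with $k(2-p)\ge p+n(p-1)$, and define the bounded function

$$R(x)=\max_{|\nu|<k}\ \max\big(|\partial^\nu\alpha(x)|,|\partial^\nu\beta(x)|\big)^{1/(k-|\nu|)}.$$

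On $\{R=0\}$ we have $V=0$, and hence $\nabla V=0$ a.e.

Let $x\in Q$ with $R=R(x)>0$. By Taylor's formula, the functions $R^{-k}\alpha(x+Ry)$ and $\tilde\beta(y)=R^{-k}\beta(x+Ry)$ are uniformly bounded in $C^k$ on a fixed small ball about $y=0$. One of them has a derivative of some order $j<k$ with modulus one at $0$. By symmetry, we may suppose it is $\tilde\beta$.

Some directional derivative of order $j$ of $\tilde\beta$ then has modulus at least $c$ for $|y|<\eta$. Here $c$ and $\eta$ are independent of $x$, and we take $\eta$ so small that $B(x,\eta R)\subset\Omega'$. The elementary one dimensional sublevel estimate gives

$$|\{|y|<\eta:\tilde\beta(y)<t\}|\le Ct^{1/k}\qquad(0<t<1).$$

Hence $\int_{|y|<\eta}\tilde\beta^{-1/(2k)}\le C$. With $\sigma=1/(2k+1)$, Hölder's inequality and (2.4) yield

$$\Big(\int_{|y|<\eta}z^+(x+Ry)^\sigma\,dy\Big)^{1/\sigma}\le CR^{-k-n}.$$

Put $B_x=B(x,\eta R/16)$. The local maximum principle bounds the supremum of a harmonic function on a ball by the $L^\sigma$ mean of its positive part on the doubled ball, for every $\sigma>0$ [9, Theorem 9.20]. Thus $z\le CR^{-k-n}$ on $8B_x$.

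If $h\le\alpha$ on $B_x$, then $V=\alpha$ there. Otherwise $z\ge-C$ at some point of $B_x$, and Harnack's inequality gives $|z|\le CR^{-k-n}$ on $4B_x$. We can then use (3.1) with $A=CR^k$ and $S=CR^{-k-n}$. By the choice of $k$, in both cases

$$\int_{B_x}|\nabla V|^p\le C|B_x|.$$

By Vitali's lemma, countably many of the $B_x$ cover $Q\cap\{R>0\}$ while the corresponding balls $\frac15B_x$ are disjoint. Summing gives $\int_Q|\nabla V|^p\le C|\Omega|$. $\square$

**REMARK 3.1.** If $\Lambda=\Delta$ and the zeros of $\rho$ form a compact subset of $\Omega$, the conclusion of Theorem 3.1 holds without any integrability assumption. Indeed, by (2.4) the $z_j$ are locally bounded away from that set, and the maximum principle bounds them near it. This is why the zero set in our example reaches $\partial\Omega$.

## 4. – Two boundary lemmas.

From now on $\partial\Omega$ is of class $C^\infty$, and $\delta(x)=\operatorname{dist}(x,\mathbf R^n\setminus\Omega)$. We write $T_a$ for truncation to $[-a,a]$. The first lemma is classical, and its proof uses the cutoff of Ahlfors and Bers (see [3]).

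**LEMMA 4.1.** *If $v\in H^2_0(\Omega)$ and $h\in L^1(\Omega)$ both have bounded Laplacians in $\Omega$, then $\int_\Omega h\,\Delta v=\int_\Omega v\,\Delta h$.*

PROOF. Subtracting a Newtonian potential, we may suppose that $h$ is harmonic. The extension of $v$ by zero has bounded Laplacian, so its gradient is log-Lipschitz. Near $\partial\Omega$ we therefore have $|v|+\delta|\nabla v|\le C\delta^2\log(1/\delta)$.

Take a smooth function $\omega$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi_j=\omega(j^{-1}\log\log(1/\delta))$ near $\partial\Omega$, and $\chi_j=1$ elsewhere. Then $|\Delta(\chi_jv)-\chi_j\Delta v|\le C/j$. Let $j\to\infty$ in the identity $\int h\,\Delta(\chi_jv)=0$. $\square$

The second lemma shows that small energy keeps the constraint inactive up to the boundary. We use the standard blow-up method of partial regularity theory.

**LEMMA 4.2.** *There are $\varepsilon_0,R_0>0$, depending only on $\Omega$, with the following property. Let $u\in H_0^2(\Omega)$ and $h\in L^1(\Omega)$ have bounded Laplacians, and let $x\in\Omega$ and $R\le R_0$. Suppose that*

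$$\Delta h=0,\qquad\Delta u=T_1(h) \tag{4.1}$$

*in $\Omega\cap B(x,R)$, and that $\int_{\Omega\cap B(x,R)}(u^2+h\Delta u)\le\varepsilon_0R^{n+4}$. Then $|h(x)|\le1/2$.*

PROOF. Put $U=\Delta u$. For $y\in\partial\Omega$ and $|\mu|\le1/2$, put $w_\mu=u-\mu\delta^2/2$ and

$$X(r,\mu)=r+r^{-n}\int_{\Omega\cap B(y,r)}\big[r^{-4}w_\mu^2+(h-\mu)(U-\mu)\big].$$

Near $\partial\Omega$, wherever (4.1) holds,

$$(h-\mu)(U-\mu)\ge(U-\mu)^2+\tfrac12|h-U|,\qquad\Delta w_\mu=U-\mu+O(\delta). \tag{4.2}$$

We claim that there are constants $\tau\in(0,1/4)$, $\varepsilon_1$ and $C_1$ with this property. If (4.1) holds in $\Omega\cap B(y,r)$, $|\mu|\le1/4$ and $X(r,\mu)\le\varepsilon_1$, then some $\mu'$ satisfies

$$|\mu'-\mu|\le C_1X(r,\mu)^{1/2},\qquad X(\tau r,\mu')\le\tfrac14X(r,\mu). \tag{4.3}$$

The constants $C_1$ and $\tau$ are specified below. If no $\varepsilon_1$ works, there is a sequence of counterexamples with $X_j=X(r_j,\mu_j)\to0$. Note that $r_j\le X_j$.

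Move $y_j$ to the origin, with inner normal $e_n$. Dilate by $1/r_j$, dividing $u$ and $w_\mu$ by $r_j^2$. In $B_1=B(0,1)$ the rescaled domains converge to the upper half ball $B_1^+$.

Extend $W_j=X_j^{-1/2}w_{\mu_j}$ by zero. By (4.2), both $W_j$ and $\Delta W_j$ are bounded in $L^2(B_1)$. A subsequence converges, weakly in $H^2_{\rm loc}$ and strongly in $H^1_{\rm loc}$, to a function $W$ which vanishes for $x_n<0$. On the rescaled domain, (4.2) also shows that $\Delta W_j$ differs from the harmonic function $X_j^{-1/2}(h_j-\mu_j)$ by $O(X_j^{1/2})$ in $L^1$.

Thus $W$ is biharmonic in $B_1^+$ and clamped on the flat boundary. By [1], its $C^3$ norm on $B^+_{1/2}$ is at most a constant $C_1=C_1(n)$. Put

$$\omega=\partial_n^2W(0),\qquad\mu'_j=\mu_j+\omega X_j^{1/2},\qquad W'_j=X_j^{-1/2}w_{\mu_j'}.$$

The limit of $W_j'$ is $W'=W-\omega(x_n^+)^2/2$. It satisfies $|\nabla^iW'(\xi)|\le C|\xi|^{3-i}$ in $B_{1/2}^+$ for $i\le2$.

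Let $\psi$ be a standard cutoff between $B_\tau$ and $B_{2\tau}$, and put $Z_j=2\nabla\psi\cdot\nabla W_j'+W_j'\Delta\psi$. Lemma 4.1 and (4.2) give

$$X_j^{-1}\int\psi\,(h_j-\mu_j')(U_j-\mu_j')=-X_j^{-1/2}\int(U_j-\mu_j')Z_j-X_j^{-1/2}\int(h_j-U_j)Z_j+o(1).$$

The first term on the right converges, by weak and strong convergence in $L^2$, to a number of modulus at most $C\tau^{n+2}$. The second has modulus at most $2\|X_j^{1/2}Z_j\|_\infty$. This tends to zero, because the functions $X_j^{1/2}W_j'$ have uniformly bounded Laplacians and tend to zero in $L^2(B_1)$, hence in $C^1(\bar B_{1/2})$. Therefore

$$\limsup_j\,X(\tau r_j,\mu_j')/X_j\le\tau+C\tau^2,$$

with $C$ independent of $\tau$. Choosing $\tau+C\tau^2<1/4$ gives a contradiction and proves the claim.

If $\delta(x)\ge R/4$, the lemma follows from the mean value property and the first inequality in (4.2), with $\mu=0$.

Otherwise let $y$ be a boundary point nearest to $x$. Then $X(R/2,0)\le\eta$, where $\eta=R_0+C\varepsilon_0$. If $\eta$ is small, iteration of (4.3) gives numbers $\mu_k$ with $|\mu_k|\le2C_1\eta^{1/2}$ and $X(\tau^kR/2,\mu_k)\le\eta$. Choose $k$ with $\tau^{k+1}R<4\delta(x)\le\tau^kR$. The mean value property on $B(x,\delta(x))$ and (4.2) give $|h(x)-\mu_k|\le C\eta^{1/2}$. It remains to take $\eta$ small. $\square$

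## 5. – The counterexample.

**THEOREM 5.1.** *Let $\Omega\subset\mathbf R^n$, $n\ge2$, be a bounded domain of class $C^\infty$ containing the origin. There are $f,\beta\in C^\infty(\bar\Omega)$, with $\beta>0$ off the $x_1$-axis and*

$$\int_\Omega\ell(1/\beta)^{n-1}<\infty, \tag{5.1}$$

*such that the solution of (1.1) with $\alpha=-\beta$ is not of class $H^3$ in any neighbourhood of the origin.*

We construct a solution with large $H^3$ norm in one thin cylinder, and then add solutions supported in disjoint cylinders.

### a) The design problem.

Write $x=(x_1,x')$, and fix $L\ge1$ with $\bar\Omega\subset B(0,L/2)$. Throughout, $N$ is a sufficiently large integer, and constants are independent of $N$. Put

$$s=N^{-1},\qquad r=N^{-3},\qquad\lambda=s^{n+5},\qquad x_0=20s\,e_2,$$

$$D_t=\{x:|x'-x_0'|<ts\},\qquad D=D_1\cap\{|x_1|<L\}.$$

Let $\kappa$ be the mollifier proportional to $\exp(-1/(1-|x|^2))$ on the unit ball. Put $\kappa_t(x)=t^{-n}\kappa(x/t)$ and $f_0=\kappa_{s/2}(\cdot-x_0)$. For $0<a,b\le1$ define

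$$\Phi(a,t)=\int_0^a(|t|-\xi)^+d\xi,\qquad\Psi(b)=\big(\log\log(e^e/b)\big)^{n-1}.$$

Then $\partial_t\Phi=T_a(t)$ and $\partial_a\Phi=(|t|-a)^+$, and

$$\max\big\{\tfrac12\,tT_a(t),\ a(|t|-a)^+\big\}\le\Phi(a,t)\le a|t|. \tag{5.2}$$

Differentiation shows that $\Psi$ is convex and that

$$-\Psi'(b)\ge\frac1{b\log(e^e/b)}. \tag{5.3}$$

Consider pairs $(b,h)$ in which $b:\mathbf R^n\to(0,1]$ is measurable with $b=1$ off $D$, and $h\in L^1(\Omega)$ satisfies $\Delta h=f_0$. Put

$$J(b,h)=\int_\Omega\Phi(\kappa_r*b,\,h)+\lambda\int_D\Psi(b).$$

**LEMMA 5.1.** *There is such a pair $(b_0,h_0)$ with $\inf b_0>0$ and $J(b_0,h_0)\le C\lambda(\log N)^{1-n}$.*

PROOF. We use Runge's method to move the pole of the fundamental solution $\Gamma$, where $\Delta\Gamma$ is the Dirac mass, out of $\Omega$. Put $w_k=L/(k\log N)$ and $y_N=x_0$. For $N\le k<N^2$ put

$$y_{k+1}=y_k+w_ke_1,\qquad B_k=B(y_{k+1},4w_k).$$

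These steps have total length at least $L$, so the last ball misses $\bar\Omega$. Also $r\le w_k$ and $2B_k\subset D_1$.

We construct functions $P_k=\Gamma(\cdot-y_k)+Q_k$, where $Q_N=0$ and each $Q_k$ is harmonic off $y_k$ and $O(|x|^{1-n})$ at infinity, such that

$$|Q_k|\le\exp(10^k)\ \text{ off }B(y_k,w_k),\qquad|P_{k+1}-P_k|\le e^{-N}\ \text{ off }B_k. \tag{5.4}$$

Given $P_k$, the function $P_k-\Gamma(\cdot-y_{k+1})$ is harmonic for $|x-y_{k+1}|>w_k$. It is bounded by $2\exp(10^k)$ on the sphere $|x-y_{k+1}|=2w_k$. Its exterior expansion $\sum_{l\ge1}R_l$ in spherical harmonics therefore satisfies

$$|R_l(x)|\le Cl^n\exp(10^k)\Big(\frac{2w_k}{|x-y_{k+1}|}\Big)^{l+n-2}.$$

Let $Q_{k+1}$ be the sum of the terms with $l\le6\cdot10^k$. Off $B_k$ the remainder is at most $C\exp(-2\cdot10^k)\le e^{-N}$. Since $w_{k+1}\ge w_k/2$ and $1+6\log4<10$, the required bound on $Q_{k+1}$ also holds.

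Put $h_0=\Gamma*f_0-P_{N^2}$, so that $\Delta h_0=f_0$ in $\Omega$. Note that $\Gamma*f_0=P_N$ off $B(x_0,s/2)$. For $x\in\Omega$, (5.4) gives the following bounds.

* If $x$ lies in no $B_k$ and outside $B(x_0,s/2)$, then $|h_0(x)|\le N^2e^{-N}$.
* If $x$ lies in no $B_k$ but in $B(x_0,s/2)$, then $|h_0(x)|\le CN^{2n}$.
* If $k$ is the last index with $x\in B_k$, then $|x-y_{k+1}|\ge3w_{k+1}$. Comparing $P_{N^2}$ with $P_{k+1}$ gives $|h_0(x)|\le2\exp(10^{k+1})$.

For $x\in D$, let $b_0(x)$ be the least of $e^{-N}$ and the numbers $\exp(-10^{k+2})$ for which $x\in2B_k$. In all three cases $(\kappa_r*b_0)|h_0|\le CN^{2n}e^{-N}$, which bounds the first term of $J$ by (5.2). For the second term,

$$\int_D\Psi(b_0)\le C(s\log N)^{n-1}+C\sum_{N\le k<N^2}k^{n-1}w_k^n\le C(\log N)^{1-n}.\qquad\square$$

We now minimize $J$ under the additional restriction $b\ge\inf b_0$. Along a minimizing sequence the functions $h$ are bounded in $L^1$, so a subsequence converges locally uniformly. We may also suppose that the functions $b$ converge weakly* in $L^\infty$. By Fatou's lemma and the convexity of $\Psi$, a minimizer $(b,h)$ exists. Put

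$$a=\kappa_r*b,\qquad U=T_a(h),\qquad G=(|h|-a)^+,\qquad M=\kappa_r*G,$$

where $G$ is extended by zero outside $\Omega$.

Varying $h$ shows that $U$ is orthogonal to all harmonic functions in $L^2(\Omega)$. These form the orthogonal complement of the closed space $\Delta(H^2_0(\Omega))$. Hence $U=\Delta u$ for some $u\in H_0^2(\Omega)$. Lemma 5.1 and (5.2) give

$$\int_\Omega\big(u^2+hU+aG+\Phi(a,h)\big)\le C\lambda,\qquad\int_D\Psi(b)\le C(\log N)^{1-n}. \tag{5.5}$$

Next replace $b$ by $b+t\eta(1-b)$, where $0\le\eta\le1$ is arbitrary, and let $t\downarrow0$. This gives $M+\lambda\Psi'(b)\ge0$ a.e. on $\{b<1\}$. On that set, (5.3) yields

$$bM\log(e^e/b)\ge\lambda.$$

In particular $b^{1/2}\ge c\lambda/M$ there. If also $M\ge1$, it follows that $\log(e^e/b)\le C\lambda^{-1}\log(eM)$. We conclude that

$$bM\ge\frac{c\lambda^2}{\log(eM)}\qquad\text{a.e. on }\{M\ge1\}, \tag{5.6}$$

the case $b=1$ being trivial.

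### b) Estimates for the minimizer.

Off $D_2$ we have $a=1$ and $f_0=0$. By (5.5) and Lemma 4.2 with $R=s$, we have $|h|\le1/2$ in $\Omega\setminus D_3$. Thus $G=0$ and $\Delta u=h$ there, and $u$ is biharmonic in $\Omega\setminus\bar D_3$.

The local interior and boundary estimates for the clamped biharmonic equation [1], on balls of radius $s$, give

$$|\nabla^ku|\le C_ks^{-k-n/2}\|u\|_{L^2}\le C_ks^{5/2-k}\qquad\text{in }\bar\Omega\setminus D_4,\quad k\ge0. \tag{5.7}$$

Fix any $d>0$ with $B(0,4d)\Subset\Omega$. In the next two lemmas, the constants and the threshold for $N$ may depend on $d$. The construction itself does not.

**LEMMA 5.2.** *There is a point $y$ with $s\le|y-x_0|\le d$ and $\log|h(y)|\ge e^{cN}$.*

PROOF. Choose $A=A(n)\ge1$ so that every ball of radius $As$ has at least half of its volume outside $D_4$. For $7As\le t\le d$ put

$$H(t)=\max\{|h(x)|:5As\le|x-x_0|\le t\}.$$

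The flux of $\nabla h$ through $\partial B(x_0,6As)$ is one. The gradient estimate for harmonic functions therefore gives $H(7As)\ge cs^{2-n}\ge c$.

The Green potential of $f_0$ in $B(x_0,5As)$ is $O(s^{2-n})$. By the maximum principle, $|h|\le CH(t)$ on all of $B(x_0,t)$.

Apply (2.5) to balls $B$ of radius $As$ centred in the annulus defining $H(t)$, with $S=B\setminus D_4$. The function $h$ is harmonic in $4B$, and $|h|\le Cs^{1/2}$ on $S$ by (5.7). Hence

$$H(t)\le Cs^{\theta/2}H(t+4As)^{1-\theta}\qquad(7As\le t\le d-4As).$$

For large $N$, the function $\hat H=s^{-1/4}H$ thus satisfies $\hat H(7As)\ge e$ and $\hat H(t)\le\hat H(t+4As)^{1-\theta}$. We can iterate at least $cN$ times, and this proves the lemma. $\square$

**LEMMA 5.3.** *We have $\displaystyle\int_{B(0,4d)\cap D_5}|\nabla U|^2\ge e^{cN}$.*

PROOF. The functions $U$ and $G$ are locally Lipschitz in $\Omega$. Considering separately the sets $\{|h|\le a\}$ and $\{\pm h>a\}$, we find that a.e.

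$$\nabla U\cdot\nabla h=|\nabla U|^2+\nabla a\cdot\nabla G,\qquad\nabla[\Phi(a,h)]=U\nabla h+G\nabla a.$$

Take $\varphi\in C_0^\infty(B(0,4d))$ with $0\le\varphi\le1$ and $\varphi=1$ on $B(0,7d/2)$, and put $\psi=\varphi^2$. Testing $\Delta h=f_0$ with $\psi U$ and integrating by parts gives

$$\int\psi|\nabla U|^2=\int G\,(\psi\Delta a+2\nabla\psi\cdot\nabla a)+\int\Phi(a,h)\Delta\psi-\int\psi Uf_0. \tag{5.8}$$

The last two integrals are bounded, by (5.5) and $|U|\le1$.

Put $\nu=|\nabla\kappa_r|^2/\kappa_r$, with $\nu=0$ where $\kappa_r=0$. The function $g=(1-|x|^2)^{-1}$ satisfies $\Delta g\le\frac12|\nabla g|^2+C$ on the unit ball. Consequently

$$\Delta\kappa_r\ge\tfrac12\nu-Cr^{-2}\kappa_r.$$

By the Cauchy–Schwarz inequality, $|\nabla a|^2\le a\,(\nu*b)$ and $|\nabla M|^2\le M\,(\nu*G)$. The first of these gives

$$\psi\Delta a+2\nabla\psi\cdot\nabla a\ge\tfrac14\varphi^2\,(\nu*b)-Cr^{-2}a.$$

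Let $B=B(0,3d)$. From (5.8), (5.5) and Fubini's theorem we obtain

$$\int\psi|\nabla U|^2+Cr^{-2}\ge\frac14\int_Bb\,(\nu*G)\ge\frac14\int_{B\cap\{M>1\}}\frac{b\,|\nabla M|^2}{M}.$$

We now use the optimality condition (5.6). With $Y=\sqrt{\log(e\max(M,1))}-1$, it yields

$$\int\psi|\nabla U|^2+Cr^{-2}\ge c\lambda^2\int_B|\nabla Y|^2\ge c\lambda^2\int_BY^2. \tag{5.9}$$

The last step is Poincaré's inequality, which applies because $Y$ vanishes off $D_4$, hence on at least half of $B$.

Let $y$ be the point of Lemma 5.2. The mean value property gives

$$\int_{B(y,r/4)}G\ge cr^n(|h(y)|-1).$$

Since $\kappa_r\ge cr^{-n}$ on $B(0,r/2)$, we have $M\ge c(|h(y)|-1)$ on $B(y,r/4)\subset B$. Therefore $\int_BY^2\ge cr^ne^{cN}$.

The numbers $r$ and $\lambda$ are fixed powers of $N$, and $\int_{\Omega\setminus D_5}|\nabla U|^2\le CN$ by (5.7). The lemma now follows from (5.9), with a smaller $c$. $\square$

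### c) Proof of Theorem 5.1.

Take cutoffs $\chi$ and $\zeta$ depending only on $x'$, with values in $[0,1]$ and with derivatives of order $k$ bounded by $C_ks^{-k}$. We require that $\chi=1$ on $D_5$ with support in $D_6$, and that $\zeta=1$ on $D_6$ with support in $D_7$. Put

$$\tilde u=\chi u,\qquad\tilde h=h+\Delta((\chi-1)u),\qquad\tilde f=\Delta\tilde h=f_0+\Delta^2((\chi-1)u).$$

Off $D_5$ we have $\tilde h=\Delta\tilde u$, and $|\tilde h|\le Cs^{1/2}<1=a$ by (5.7). Thus

$$\Delta\tilde u=T_a(\tilde h)\quad\text{in }\Omega. \tag{5.10}$$

The functions $\tilde u,\tilde h,\tilde f$ vanish off $D_6$, and $\int a|\tilde h|\le C$ by (5.5). Every $C^k(\bar\Omega)$ norm of $\tilde f$, $a$ and $\zeta$ grows at most polynomially in $N$.

Carry out this construction for $N_j=2^{j^2}$, $j\ge j_0$, and mark the resulting objects with the index $j$. The cylinders $D_{7,j}$ are pairwise disjoint. With $\varepsilon_j=\exp(-\sqrt{N_j})$ and $\beta_0=\exp(-1/|x'|)$, define

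$$\beta=\beta_0+\sum_j\zeta_j(\varepsilon_ja_j-\beta_0),\qquad f=\sum_j\varepsilon_j\tilde f_j,\qquad u_*=\sum_j\varepsilon_j\tilde u_j,\qquad h_*=\sum_j\varepsilon_j\tilde h_j.$$

On $D_{7,j}$ we have $13/N_j<|x'|<27/N_j$, so all derivatives of $\beta_0$ are exponentially small there. The first two series therefore converge in $C^\infty(\bar\Omega)$. The third converges in $H_0^2(\Omega)$, and the fourth has at most one nonzero term at each point. Clearly $\beta>0$ for $x'\ne0$.

*The integral (5.1) is finite.* The function $\ell(1/\beta_0)^{n-1}$ is integrable, since it grows like a power of $\log(1/|x'|)$. On $D_{7,j}$ we have $\beta\ge\min(\beta_0,\varepsilon_ja_j)$. By Jensen's inequality,

$$\ell(1/a_j)^{n-1}\le C\Psi(a_j)\le C\,\kappa_{r_j}*\Psi(b_j).$$

Together with (5.5), this gives

$$\int_{\Omega\cap D_{7,j}}\ell\Big(\frac1{\varepsilon_ja_j}\Big)^{n-1}\le C\Big(\frac{\log N_j}{N_j}\Big)^{n-1}+C(\log N_j)^{1-n}\le Cj^{-2}.$$

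Summing over $j$ proves (5.1).

*The function $u_*$ solves (1.1).* By (5.10), $\Delta u_*=T_\beta(h_*)$, so $u_*\in\mathcal K$. Also

$$\int_\Omega\beta|h_*|\le C\sum_j\varepsilon_j^2<\infty.$$

Let $v\in\mathcal K$, so that $|\Delta(v-u_*)|\le2\beta$. Apply Lemma 4.1 to $v-u_*$ and each $\tilde h_j$, and sum by dominated convergence. We obtain

$$\int_\Omega f(v-u_*)=\int_\Omega h_*\,\Delta(v-u_*)\le\int_\Omega\Delta u_*\,\Delta(v-u_*).$$

The inequality holds because $T_\beta$ is the projection onto $[-\beta,\beta]$. Hence $u_*$ is the unique solution of (1.1).

*The solution is not of class $H^3$.* If $u_*\in H^3(B(0,4d))$ for some small $d>0$, Lemma 5.3 would give, for all large $j$,

$$\int_{B(0,4d)}|\nabla\Delta u_*|^2\ge\exp\big(cN_j-2\sqrt{N_j}\big).$$

The right side tends to infinity, a contradiction. $\square$

**REMARK 5.1.** In this example $\alpha<0<\beta$ almost everywhere, yet no harmonic function $z$ satisfies $\Delta u_*=T(F+z)$ near the origin, since $\Delta u_*$ would then be Lipschitz there. So the local representation on which [6] and [11] rely also fails.

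**REMARK 5.2.** Theorem 5.1 shows that Theorem 3.1 is false for $\gamma=n-1$ and that Theorem 3.2 is false for $p=2$, in every dimension $n\ge2$. Identity (5.8) is specific to second order operators. We do not decide whether $n-1$ is the best exponent for each individual operator $\Lambda$ of higher order.

## REFERENCES

[1] S. Agmon - A. Douglis - L. Nirenberg, *Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions, I*, Comm. Pure Appl. Math., **12** (1959), pp. 623-727.

[2] J. Apraiz - L. Escauriaza - G. Wang - C. Zhang, *Observability inequalities and measurable sets*, J. Eur. Math. Soc., **16** (2014), pp. 2433-2475; arXiv:1202.4876.

[3] L. Bers, *An approximation theorem*, J. Analyse Math., **14** (1965), pp. 1-4.

[4] A. Beurling, *Analytic continuation across a linear boundary*, Acta Math., **128** (1972), pp. 153-182.

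[5] J. M. Borwein - A. S. Lewis, *Partially finite convex programming, Part I: Quasi relative interiors and duality theory*, Math. Programming, **57** (1992), pp. 15-48.

[6] H. Brézis - G. Stampacchia, *Remarks on some fourth order variational inequalities*, Ann. Scuola Norm. Sup. Pisa, Serie IV, **4** (1977), pp. 363-371.

[7] Y. Domar, *On the existence of a largest subharmonic minorant of a given function*, Ark. Mat., **3** (1958), pp. 429-440.

[8] C. Fefferman - D. H. Phong, *On positivity of pseudo-differential operators*, Proc. Nat. Acad. Sci. U.S.A., **75** (1978), pp. 4673-4674.

[9] D. Gilbarg - N. S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed., Springer-Verlag, Berlin (1983).

[10] A. Logunov - H. Papazov, *An elliptic adaptation of ideas of Carleman and Domar from complex analysis related to Levinson's log log theorem*, arXiv:2012.07169 (2020).

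[11] A. Torelli, *Some regularity results for a family of variational inequalities*, Ann. Scuola Norm. Sup. Pisa, Serie IV, **6** (1979), pp. 497-510.

[12] S. Vessella, *A continuous dependence result in the analytic continuation problem*, Forum Math., **11** (1999), pp. 695-703.
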